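# Learning to Shuffle from the Loss Alone: The Optimal Rate of Loss-Driven Data Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Phan and Kalagnanam recently searched for good data orders for stochastic gradient descent (SGD) among rules that see only epoch-level losses and gradient norms. We determine how fast the best rule with this information converges. For smooth strongly convex sums of $n$ components in a fixed dimension $d\ge3$, the minimax error after $K\ge C\log^2(2nK)$ epochs with a constant step size is
$$\widetilde\Theta\Big(\frac1{nK^3}+\frac1{n^2K^2}\Big).$$
This improves on random reshuffling by a factor $\min\{K,n\}$. The upper bound is attained by a block reshuffling rule that never sees a gradient or an iterate. It reads at most one bit per epoch: whether the running training loss fell by more than a threshold. The lower bound holds even when losses and gradient norms are revealed exactly. It also shows that the gain disappears once $d\ge K\log(2nK)$. Neither the rule found by the search nor paired reversal improves the worst-case rate of random reshuffling on this class.

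## 1 Introduction

Without-replacement SGD passes through the data once per epoch, and its accuracy depends on the order of each pass. On smooth strongly convex problems, random reshuffling (RR) has error $\widetilde\Theta(1/(nK^2))$ [2, 3]. A rule that inspects every component gradient can balance the order and reach $\widetilde O(1/(n^2K^2))$ [4], which no order can beat [5].

Nguyen, Phan and Kalagnanam [1] explore a class of rules between these two. Their program search allows a rule to use only coarse statistics of past epochs, namely the training loss and the gradient norm. The rule it returns, APR, compares consecutive losses to choose among three ways of shuffling. They analyze two ingredients suggested by APR, block reshuffling and paired reversal, and leave the loss feedback itself unanalyzed.

We ask how much that feedback can be worth. It might seem to be worth nothing, since the loss averages over the whole dataset. However, the loss accumulated *during* an epoch contains a small term that measures how unbalanced the order was. Recovering block gradients from this term is a phase retrieval problem with an unknown link function that changes every epoch. We solve that problem during training, and we prove that no rule can extract substantially more.

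**Contributions.**

- We construct a rule that reads one loss comparison per epoch and has error $\widetilde O(1/(nK^3)+1/(n^2K^2))$ in every fixed dimension (Theorem 3.7). It needs no Hessian continuity, component convexity or nondegenerate noise.
- We prove a lower bound that matches up to logarithms, for all randomized rules that see exact losses and gradient norms (Theorem 3.10).
- We prove a lower bound for $B$ bits of arbitrary feedback, allowing varying step sizes and averaged epoch maps (Theorem 3.9). It gives $\Omega(1/(nK^2))$ for APR, block reshuffling and paired reversal.

The resulting rates, in fixed dimension and up to logarithms, are as follows.

| Information available to the rule | Optimal error | Reference |
|---|---|---|
| None | $1/(nK^2)$ | [2], Theorem 3.9 |
| Epoch-level losses and gradient norms | $1/(nK^3)+1/(n^2K^2)$ | Theorems 3.7 and 3.10 |
| All component gradients | $1/(n^2K^2)$ | [4, 5] |

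### 1.1 Related Work

**Rates of shuffling schemes.** The survey [8] collects the current bounds. The lower bound $\Omega(1/(nK^2))$ of [3, 5] is specific to RR. For loss-driven rules, the applicable bound was the $\Omega(1/(n^2K^2))$ of [5], which holds for all orders. Reversing alternate epochs helps on quadratics, and in one dimension suitable orders can converge exponentially [6]. Li [7] shows that RR attains $\widetilde O(1/(nK^3)+1/(n^2K^2))$ when the average Hessian is Lipschitz. Our rule attains that rate on the larger class where RR provably does not. We know of no earlier order that improves the rate of RR on this class without access to component gradients.

**Prefix sums and balancing.** The principle that small prefix sums give fast convergence underlies [4, 9]. Our rounding step uses the Gram–Schmidt walk [13], with identity coordinates appended as in [14] and repeated halving as in [15]. Our features are barycentric spanners [16]. Our lower bound adapts the idea of [3] that discontinuous curvature turns fluctuation into bias, and it measures feedback in the manner of max-information [17].

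**Learning from comparisons.** Our spectral estimator descends from principal Hessian directions [10] and one-bit phase retrieval [11, 12]. Here the measurements must be realized by permutations, must stay balanced in the directions already learned, and pass through a link that need not be convex.

## 2 Problem Setup and Background

Let $F=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge2$. The class $\mathcal P(d,L,\mu,\sigma,D_0)$ consists of the problems in which each $\nabla f_i$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex with minimizer $w^*$, and
$$\max_i\|\nabla f_i(w^*)\|\le\sigma,\qquad\|w^0-w^*\|\le D_0 .$$
Epoch $e\in\{1,\dots,K\}$ starts at $w_0=w^{e-1}$, uses a permutation $\pi=\pi_e$, computes
$$w_i=w_{i-1}-\gamma\nabla f_{\pi(i)}(w_{i-1}),\qquad i=1,\dots,n,$$
and ends at $w^e=w_n$. Its running training loss and its prefix sums are
$$\ell_e=\frac1n\sum_{i=1}^nf_{\pi(i)}(w_{i-1}),\qquad S_i=\sum_{i'\le i}\nabla f_{\pi(i')}(w^*).$$

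Write $F^*=F(w^*)$, $\Lambda=\log(2nK)$ and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. If $\nabla f$ is $L$-Lipschitz, then $|D_f(u,v)|\le L\|u-v\|^2/2$ and
$$|D_f(u,v)-D_f(u,v')|\le2L\|v-v'\|\,(\|u-v\|+\|u-v'\|).\tag{1}$$
Indeed, the difference equals $D_f(v',v)+\langle\nabla f(v')-\nabla f(v),u-v'\rangle$.

### 2.1 Loss-Driven Shuffling Rules

A rule is **loss-driven** if $\pi_e$ is a measurable function of a random seed and of
$$\ell_{e'},\quad F(w^{e'}),\quad\|\nabla F(w^{e'})\|\qquad(1\le e'<e).$$
It may depend on $n$, $K$ and the parameters of the class. As in [1], it cannot alter the optimizer or adapt the step size.

Our rule uses the parameters
$$\bar r=\lceil\log_2K\rceil,\qquad N=\Big\lfloor\frac K{2\bar r+2}\Big\rfloor,\qquad\gamma=\frac{C_1\Lambda^2}{nK},$$
$$\delta=\frac1{\lceil C_2\Lambda^{c_2}\rceil},\qquad m=\lfloor\delta^2\min\{N,n\}\rfloor,\qquad\tau=C_3\sqrt{\Lambda n/m}.$$
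The constants are large, and $C_2,c_2$ are chosen last.

It also uses a fixed test function $\chi$. Put $\lambda(t)=\sqrt{t(1-t)}$ and $\lambda_0=\mu/(16L)$. Take a smooth $\beta$ that vanishes outside $[\lambda_0,1/3]$, rises monotonically to $1$ on $[\lambda_0,2\lambda_0]$, equals $1$ on $[2\lambda_0,1/4]$, and then falls monotonically. Define
$$h(t)=c_h\,\beta(\lambda(t))\sqrt{\lambda'(t)}\quad(0<t<1/2),\qquad h(t)=0\ \text{ otherwise},\qquad\chi=h',\tag{2}$$
where $c_h>0$ makes $\int_0^1\chi^2=1$. Then $\chi$ is bounded and $\int_0^1\chi=0$.

For independent uniform $U_1,\dots,U_m\in[0,1]$, let $\xi_j(t)=\mathbf 1\{U_j\le t\}-t$. Let $\bar\xi$ be the piecewise linear interpolant of $\xi$ at the multiples of $\delta$.

> **Algorithm 1: Learned Block Reshuffling**
>
> If $\min\{N,n\}<\delta^{-4}$, use RR throughout.
>
> Otherwise, cut a uniform permutation into blocks $I_1,\dots,I_m$ of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Each block keeps its internal order. Set $V=\{0\}\subset\mathbb R^m$.
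>
> For rounds $r=0,\dots,\bar r$, put $\rho=2^{\bar r-r}\tau/\delta^3$ and do the following.
>
> 1. **Features.** Let $k=\dim V$. From $\{a:\|a\|_\infty\le\tau,\ \operatorname{dist}(a,V)\le\rho\}$, choose $k$ vectors whose projections onto $V$ span the largest volume. Make them the columns of $\Phi$, and put $P=\Phi(\Phi^\top\Phi+\rho^2I)^{-1}\Phi^\top$. If $k=0$, put $P=0$.
> 2. **Orders.** In each of $2N$ epochs, draw a fresh $U$ and set
> $$\Gamma(t)=t\mathbf 1+(1-\delta)(I-P)\bar\xi(t).$$
> If some $\Gamma_j$ is not nondecreasing, use $\Gamma(t)=t\mathbf 1$. Round $\Gamma$ to times $T_j$ by Lemma 3.3, and process the blocks in increasing order of $T_j$.
> 3. **Feedback.** In each of the last $N$ of these epochs, draw $\theta_e$ uniformly from $[-\gamma^2Y,\gamma^2Y]$, where $Y=\rho^2/\sqrt\delta$. Record
> $$y_e=\operatorname{sign}(\ell_{e-1}-\ell_e-\theta_e),\qquad\zeta_e=(\chi(U_j))_{j\le m}.$$
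> 4. **Update.** Replace $V$ by the span of the columns of $\Phi$ and the top $d$ eigenvectors of $\sum_ey_e\zeta_e\zeta_e^\top$.
>
> In the last round, run Step 2 for all remaining epochs and omit Steps 3 and 4.

### 2.2 The Running Loss: A Measurement of Prefix Sums

The telescoping argument for online gradient descent [18], kept as an equality, gives
$$\ell_e=F(w_0)+\frac\gamma{2n}\sum_i\|\nabla f_{\pi(i)}(w_{i-1})\|^2-\frac{\|w_n-w_0\|^2}{2\gamma n}-\frac1n\sum_iD_{f_{\pi(i)}}(w_0,w_{i-1}).\tag{3}$$
To verify it, sum the definition of $D_{f_{\pi(i)}}(w_0,w_{i-1})$ over $i$. Then eliminate the inner products by expanding $\|w_i-w_0\|^2-\|w_{i-1}-w_0\|^2$.

Near the optimum, $w_i\approx w_0-\gamma S_i$, so the last term of (3) measures the size of the prefix sums. Step 2 cancels the part of those sums that is already known. The loss then measures the unknown part, and each round halves our bound on it.

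### 2.3 The Hard Instance: From Prefix Sums to Bias

Let $d\ge3$ and $p=d-2$, and write $w=(x,z,v)\in\mathbb R^p\times\mathbb R\times\mathbb R$. Draw $\varepsilon_1,\dots,\varepsilon_n$ independently and uniformly from $\{\pm1\}^p$, and let $\bar\varepsilon$ be their mean. Set $w^0=(0,-1,1)$ and
$$f_i(w)=\frac{\|w\|^2}2+\frac z{10}\sqrt{\|x\|^2+z^2}+\frac{\langle\varepsilon_i-\bar\varepsilon,x\rangle}{\sqrt p}+\Xi(v).\tag{4}$$
Here $\Xi$ vanishes near $0$ and $|\Xi''|\le1/2$.

The function $z\sqrt{\|x\|^2+z^2}$ is $C^1$, and its Hessian has norm at most $3$ away from $(x,z)=0$. Hence each $f_i$ is $\frac12$-strongly convex, $w^*=0$, and the problem lies in
$$\mathcal P_d:=\mathcal P(d,2,\tfrac12,2,2).$$
Every movement of $x$ pushes $z$ downward, so neither reversal nor averaging can cancel the effect. The term $\Xi$ will hide the low-order digits of the feedback.

## 3 Advantages and Limits of Loss Feedback

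We first analyze Algorithm 1 and then show that its rate is optimal. The proofs are in Appendix A.

### 3.1 Faster Convergence by Learned Block Reshuffling

In this subsection and its proofs, $a\lesssim b$ and $a=\widetilde O(b)$ mean $|a|\le C\Lambda^cb$. Here $C$ depends only on $(d,L,\mu,\sigma,D_0)$, the exponent $c$ is absolute, and **neither depends on $\delta$**.

"With high probability" (w.h.p.) means with probability at least $1-(nK)^{-20}$. Any larger fixed exponent can be obtained by enlarging the constants, so we take union bounds over polynomially many events freely.

**Lemma 3.1 (One epoch).** If $\gamma n\le\mu/(4L^2)$ and $\max_i\|S_i\|\le H$, then
$$\|w_i-w_0+\gamma S_i\|\le2\gamma nL\,(\|w_0-w^*\|+\gamma H),$$
$$\|w_n-w^*\|\le(1-\gamma n\mu/2)\|w_0-w^*\|+2\gamma^2nLH.$$
In particular, for all orders, all iterates stay in a ball $\mathcal B$ around $w^*$ whose radius depends only on the class.

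**Proof.** See Appendix A.1.

Through Lemma 3.6, assume $\gamma n\le\mu/(4L^2)$ and $\min\{N,n\}\ge\delta^{-4}$. The parameters then satisfy
$$\sigma\lesssim\tau\le\delta^3\rho,\qquad\gamma n\lesssim\delta^4,\qquad\max\{1/m,\ m/n,\ m/N\}\le\delta^2.\tag{5}$$

**Lemma 3.2 (Random blocks).** W.h.p., every prefix sum of the vectors $\nabla f_i(w^*)$ within a block has norm at most $\tau$, and for all $j$ and all $u,v\in\mathcal B$,
$$\Big|\frac1{|I_j|}\sum_{i\in I_j}D_{f_i}(u,v)-D_F(u,v)\Big|\lesssim\delta\|u-v\|^2+(nK)^{-4}.$$

**Proof.** See Appendix A.2.

**Lemma 3.3 (Rounding).** Let $\Phi\in\mathbb R^{m\times k}$ have entries bounded by $\tau$, with $k\lesssim1$. Let $\Gamma_1,\dots,\Gamma_m$ be continuous distribution functions supported on $[0,1]$. From $\Phi$ and $\Gamma$ alone, one can sample distinct times $T_j$ with the following property. Put $\Delta_j(t)=\mathbf 1\{T_j\le t\}-\Gamma_j(t)$. For each fixed $a\in\mathbb R^m$, w.h.p. and for all $t$,
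$$\|\Phi^\top\Delta(t)\|\lesssim\tau,\qquad\langle a,\Delta(t)\rangle^2\lesssim\sum_ja_j^2\min\{\Gamma_j(t),1-\Gamma_j(t)\}+\|a\|_\infty\|a\|.$$

**Proof.** See Appendix A.3.

Fix blocks satisfying Lemma 3.2. Let $G\in\mathbb R^{m\times d}$ have rows $G_j=\sum_{i\in I_j}\nabla f_i(w^*)$. Call a round **valid** if, at its start, every column of $G$ is within distance $\rho$ of $V$. Define the residual and its path by
$$R=(I-P)G,\qquad Z(t)=R^\top\bar\xi(t).$$

**Proposition 3.4 (Prefix sums follow the residual).** In a valid round, $\|R\|_F\lesssim\rho$ and $\max_j\|R_j\|\lesssim\tau$. In each of its epochs, w.h.p. conditionally on the past,
$$\max_t\|Z(t)\|\lesssim\rho,\qquad\operatorname{Lip}(Z)\lesssim\rho/\sqrt\delta,\qquad\max_i\|S_i-Z(i/n)\|\lesssim\sqrt\delta\,\rho.\tag{6}$$

**Proof.** See Appendix A.4.

Put $\varphi_w(s)=\gamma^{-2}D_F(w,w-\gamma s)$ and $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(w^*)\|^2$.

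**Proposition 3.5 (The loss measures the residual).** If epoch $e$ starts at $w$ with $\|w-w^*\|\lesssim\gamma\rho$ and satisfies (6), then
$$\ell_e=F(w)+\frac{\gamma\sigma_*^2}2-\gamma^2\int_0^1\varphi_w(Z(t))\,dt+\widetilde O(\sqrt\delta\,\gamma^2\rho^2).$$
In particular, $\ell_e=F^*+\gamma\sigma_*^2/2+\widetilde O(\gamma^2\rho^2)$.

**Proof.** See Appendix A.5.

The link $\varphi_w$ need not be convex or differentiable. The test function (2) is designed to detect every direction of the residual nonetheless.

**Lemma 3.6 (Every direction is visible).** In a valid round, for every fixed $w$ and unit vector $\alpha\in\mathbb R^m$, the quantity
$$Q_w(\alpha)=\mathbb E_U\Big[(\langle\alpha,\zeta\rangle^2-1)\int_0^1\varphi_w(Z(t))\,dt\Big]$$
satisfies
$$\frac{c_h^2\mu}8\|R^\top\alpha\|^2-\widetilde O(\delta^{1/3}\rho^2)\le Q_w(\alpha)\le\frac{c_h^2L}3\|R^\top\alpha\|^2+\widetilde O(\delta^{1/3}\rho^2).$$

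**Proof.** See Appendix A.6.

**Theorem 3.7 (Upper bound).** There are an absolute $c$ and a constant $C=C(d,L,\mu,\sigma,D_0)$ with the following property. If $K\ge C\Lambda^2$, then on every problem in $\mathcal P(d,L,\mu,\sigma,D_0)$, Algorithm 1 satisfies
$$\mathbb E[F(w^K)-F^*]\le C\Lambda^c\Big(\frac1{nK^3}+\frac1{n^2K^2}\Big).$$

**Proof.** See Appendix A.7.

### 3.2 Lower Bounds and Sharpness

In this subsection and its proofs, $c$ and $C$ denote positive absolute constants.

For the random instance (4), call a random order $\pi$ **$B$-informed** if, for every fixed family of sets $(E_{\pi'})$ indexed by permutations,
$$\Pr(\varepsilon\in E_\pi)\le2^B\max_{\pi'}\Pr(\varepsilon\in E_{\pi'}).$$

**Lemma 3.8 (Drift).** Suppose epoch $e$ on (4) uses a fixed step size $\gamma_e\in(0,1/2]$ and a $B$-informed order, where $B\ge1$. Put
$$u_e=-\mathbb Ez^e,\qquad q_e=1-(1-\gamma_e)^n,\qquad\nu_e=\min\{n,\lfloor1/\gamma_e\rfloor\},\qquad\vartheta=\min\{1,p/B\}.$$
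Then
$$u_e\ge(1-q_e)u_{e-1}+c\,q_e\gamma_e\sqrt{1+\vartheta\nu_e}.\tag{7}$$
The same holds if $w^e$ is the average of a fixed number of such passes from $w^{e-1}$.

**Proof.** See Appendix A.8.

**Theorem 3.9 (Limited feedback).** Let $d\ge3$ and $B\ge1$, and prescribe step sizes $\gamma_1,\dots,\gamma_K\in(0,1/2]$. Suppose that, given the seed, each order used by a rule belongs to a list of at most $2^B$ permutations. The lists may vary between passes but do not depend on the problem. The choice within a list may depend on anything, and each epoch may average a fixed number of passes. Then some problem in $\mathcal P_d$ has
$$\mathbb E[F(w^K)-F^*]\ge c\Big(\frac{\min\{1,d/B\}}{nK^2}+\frac1{n^2K^2}\Big).$$

**Proof.** See Appendix A.9.

This covers every rule that receives $B$ bits in total. It also covers APR with $B=2$: given its seed, APR has at most three possible orders in each epoch. Block reshuffling, and paired reversal of data-independent orders, satisfy the hypothesis with $B=1$.

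An exact loss value could carry arbitrarily many bits, so it needs a further argument.

**Theorem 3.10 (Exact feedback).** For every $d\ge3$, $n\ge2$, $K\ge1$, constant step size $\gamma\in(0,1/2]$ and loss-driven rule, some problem in $\mathcal P_d$ has
$$\mathbb E[F(w^K)-F^*]\ge c\Big(\frac1{nK^2}\min\Big\{1,\frac d{K\Lambda}\Big\}+\frac1{n^2K^2}\Big).$$

**Proof.** See Appendix A.10.

The results have three consequences.

- **Fixed dimension.** For fixed $d\ge3$ and $K$ as in Theorem 3.7, the minimax error on $\mathcal P_d$, over loss-driven rules and constant step sizes at most $1/L$, is $\widetilde\Theta(1/(nK^3)+1/(n^2K^2))$.
- **High dimension.** If $d\ge K\Lambda$, every such rule has worst-case error $\Omega(1/(nK^2))$, which RR attains up to logarithms [2].
- **The schemes of [1].** APR, block reshuffling and paired reversal have worst-case error $\Omega(1/(nK^2))$ already in dimension three.

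## 4 Conclusion

In fixed dimension, epoch-level feedback improves the worst-case rate of shuffling by a factor $\min\{K,n\}$, up to logarithms. One loss comparison per epoch yields all of this gain. Once $K\ge n$, it matches the rate available from all component gradients.

The result concerns information, and we make no claim of practical speed. The logarithmic factors are large, and we do not show that Algorithm 1 meets the $O(n)$ time limit of the search in [1]. Our hard instances have discontinuous Hessians, so they are consistent with the expansion for paired reversal in [1]. The upper bound uses the running loss, and we leave open whether the values $F(w^e)$ alone suffice.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $a=\|w_0-w^*\|$ and $b=\max_i\|w_i-w_0\|$. Comparing each gradient with its value at $w^*$ gives
$$\|w_i-w_0+\gamma S_i\|\le\gamma nL(a+b).$$
Since $\gamma nL\le1/4$, it follows that $b\le2\gamma H+2\gamma nLa$. This proves the first inequality.

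Comparing instead with the gradients at $w_0$ shows that $w_n$ is within $\gamma nLb$ of $w_0-\gamma n\nabla F(w_0)$. That point is within $(1-\gamma n\mu)a$ of $w^*$. The second inequality follows because $2(\gamma nL)^2\le\gamma n\mu/2$.

Finally, take $H=n\sigma$. Every epoch then ends within $D_0+\sigma/L$ of $w^*$, and the bound on $b$ controls the inner iterates. ∎

### A.2 Proof of Lemma 3.2

Each prefix of a block is a uniform sample without replacement of size at most $2n/m$. Hoeffding's inequality, applied coordinatewise, gives the first claim for large $C_3$.

For fixed $u,v$, the numbers $D_{f_i}(u,v)$ have mean $D_F(u,v)$ and magnitude at most $L\|u-v\|^2/2$. Hoeffding's inequality bounds the deviation by $\widetilde O(\sqrt{m/n})\|u-v\|^2$. Take a union bound over a net of $\mathcal B^2$ of mesh $(nK)^{-4}$. The bound extends to all of $\mathcal B^2$ because the divergences are Lipschitz there. ∎

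### A.3 Proof of Lemma 3.3

We use the following case of [13, Theorem 1.3]. Given vectors $v_j$ of Euclidean norm at most $1$, one can sample signs $s_j\in\{\pm1\}$ such that
$$\mathbb E\exp\Big\langle u,\sum_js_jv_j\Big\rangle\le\exp(20\|u\|^2)\qquad\text{for every }u.$$

**Step 1: Discretization.** Take $J$ with $m\le2^J<2m$. Give block $j$ one candidate time in each of $2^J$ consecutive intervals of equal $\Gamma_j$-mass, keeping all candidates distinct. Their empirical distribution function $\Gamma_j^0$ is within $1/m$ of $\Gamma_j$.

Replacing $\Gamma$ by $\Gamma^0$ changes $\Phi^\top\Delta$ by $\widetilde O(\tau)$, changes $\langle a,\Delta\rangle$ by at most $\|a\|_\infty$, and changes the sum in the statement by at most $\|a\|_\infty^2$. We may therefore work with $\Gamma^0$. Only $O(m^2)$ values of $t$ then matter.

Rank all candidates. Let $\iota(T)$ be the indicator vector of the dyadic rank intervals containing $T$. Every prefix of the ranking is a disjoint union of $O(\Lambda)$ such intervals. Hence $\mathbf 1\{T\le t\}=\langle\iota(T),\iota_t\rangle$ for a vector $\iota_t$, and both vectors have norm $O(\sqrt\Lambda)$.

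**Step 2: Halving.** At each stage $l=1,\dots,J$, split the surviving candidates of block $j$ into two equal halves. Let $\omega_j$ be half the difference between their mean values of $\iota$. The vectors
$$(e_j,\ \Phi_j\otimes\omega_j/\tau)$$
have norm $\widetilde O(1)$, where $e_j$ is a standard basis vector and $\Phi_j$ is row $j$ of $\Phi$. Rescale them by a common factor, sample signs $s_j$, and keep the half selected by $s_j$.

The empirical distribution functions of the survivors satisfy
$$\Gamma_j^l(t)-\Gamma_j^{l-1}(t)=s_j\omega_j(t),\qquad\omega_j(t):=\langle\omega_j,\iota_t\rangle.$$
The last survivor is $T_j$. Conditionally on the earlier stages, the subgaussian bound gives w.h.p.
$$\Big\|\sum_js_j\omega_j(t)\Phi_j\Big\|\lesssim\tau,\qquad|\langle b,s\rangle|\lesssim\|b\|\tag{8}$$
for each vector $b$ determined by those stages. Summing the first bound over $l$ proves the first claim.

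**Step 3: The fixed vector $a$.** Fix $t$. Let $o_j\in\{0,1\}$ be nearest to $\Gamma_j^0(t)$, and put
$$A_l=\sum_ja_j^2\,|\Gamma_j^l(t)-o_j|.$$
This is affine in $\Gamma^l(t)\in[0,1]^m$. By (8), its increments are $\lesssim(\sum_ja_j^4)^{1/2}\le\|a\|_\infty\|a\|$. Hence $A_l\lesssim A_0+\|a\|_\infty\|a\|$ for all $l$.

Both numbers $\Gamma_j^{l-1}(t)\pm\omega_j(t)$ lie in $[0,1]$, so $\omega_j(t)^2\le|\Gamma_j^{l-1}(t)-o_j|$. Applying (8) with $b_j=a_j\omega_j(t)$ shows that stage $l$ changes $\langle a,\Gamma^l(t)\rangle$ by $\widetilde O(\sqrt{A_{l-1}})$. Summing over the $J\lesssim1$ stages proves the second claim. ∎

### A.4 Proof of Proposition 3.4

**Step 1: Features.** Each round adds at most $d$ dimensions to $V$, so $k\le d\bar r\lesssim1$. In a valid round, every column of $G$ belongs to the compact set in Step 1 of the algorithm. That set contains a neighborhood of $0$, so the maximal volume is positive.

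By maximality and Cramer's rule, the projection onto $V$ of each column of $G$ is a combination of the projected columns of $\Phi$ with coefficients in $[-1,1]$. Thus $G=\Phi A_0+E$, where the entries of $A_0$ are bounded by $1$ and the columns of $E$ have norm at most $(k+1)\rho$.

The singular value decomposition of $\Phi$ gives
$$0\preceq P\preceq I,\qquad\|(I-P)\Phi\|\le\rho/2,\qquad\|(\Phi^\top\Phi+\rho^2I)^{-1}\Phi^\top\|\le1/(2\rho).$$
Therefore $\|R\|_F\lesssim\rho$, and the rows of $P$ have norm $\widetilde O(\tau/\rho)$. Also
$$G=\Phi A+R,\qquad A=(\Phi^\top\Phi+\rho^2I)^{-1}\Phi^\top(\Phi A_0+E),\qquad\|A\|_F\lesssim1.$$
It follows that $\|R_j\|\lesssim\tau$.

**Step 2: The fractional order.** Call an interval between consecutive multiples of $\delta$ a slot. Hoeffding's inequality at the slot endpoints gives, w.h.p. and for all $t$,
$$\|Z(t)\|\lesssim\rho,\qquad\|P\bar\xi(t)\|_\infty\lesssim\tau/\rho\le\delta^3.$$
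Bernstein's inequality bounds the increment of $Z$ across each slot by $\widetilde O(\sqrt\delta\rho+\tau)$. This proves the first two parts of (6).

For large $C_2,c_2$, we have $\|P\bar\xi(t)\|_\infty\le\delta^2/2$. Each $\bar\xi_j$ has slope at least $-1$, so each $\Gamma_j$ has slope at least $1-(1-\delta)-\delta=0$. The fallback $\Gamma(t)=t\mathbf 1$ is therefore not used. Since $G^\top\mathbf 1=0$,
$$G^\top\Gamma(t)=(1-\delta)Z(t).$$

**Step 3: Rounding.** Unless $U_j$ lies in the slot containing $t$, the number $\Gamma_j(t)$ is within $2\delta$ of $\mathbf 1\{U_j\le t\}$. By Hoeffding's inequality, every slot satisfies
$$\sum_{j:\,U_j\text{ in the slot}}\|R_j\|^2\lesssim\delta\rho^2+\tau\rho.$$
Apply Lemma 3.3 to the columns of $R$, and use $G=\Phi A+R$. This gives $\|G^\top\Delta(t)\|\lesssim\sqrt\delta\rho$, and hence
$$\sum_{j:\,T_j\le t}G_j=Z(t)+\widetilde O(\sqrt\delta\rho).\tag{9}$$

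**Step 4: Times and positions.** Put $a_j=|I_j|/n$, so that $\|a\|\le2\delta$. Lemma 3.3 gives $\langle a,\Delta(t)\rangle=\widetilde O(\delta)$. Hoeffding's inequality gives
$$\langle a,\Gamma(t)\rangle-t=(1-\delta)\langle(I-P)a,\bar\xi(t)\rangle=\widetilde O(\delta).$$
Thus every position $i$ occupied by block $j$ satisfies $i/n=T_j+\widetilde O(\delta)$. Moreover, $S_i$ is within $2\tau$ of the left side of (9) at $t=T_j$. The Lipschitz bound on $Z$ completes the proof. ∎

### A.5 Proof of Proposition 3.5

By Lemma 3.1, (5) and (6),
$$w_i=w-\gamma S_i+\widetilde O(\gamma n\cdot\gamma\rho),\qquad\|w_i-w^*\|\lesssim\gamma\rho.$$
The second term of (3) is therefore $\gamma\sigma_*^2/2+\widetilde O(\gamma^2\sigma\rho+\gamma^3\rho^2)$. Since $S_n=0$, the third term is $\widetilde O(\gamma n\cdot\gamma^2\rho^2)$. By (5), these errors are $\widetilde O(\delta\gamma^2\rho^2)$.

For the last term, suppose block $j$ occupies positions $i_0+1,\dots,i_1$. Let $i$ be one of these positions and let $t\in[i_0/n,i_1/n]$. The three points
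$$w_{i-1},\qquad w_{i_0},\qquad w-\gamma Z(t)$$
are within $\widetilde O(\sqrt\delta\gamma\rho)$ of one another and within $\widetilde O(\gamma\rho)$ of $w$.

Use (1) to replace $w_{i-1}$ by $w_{i_0}$. Average over the block with Lemma 3.2, and use (1) again to replace $w_{i_0}$ by $w-\gamma Z(t)$. Since $(nK)^{-4}\lesssim\delta\gamma^2\rho^2$, we obtain
$$\frac1n\sum_{i=i_0+1}^{i_1}D_{f_{\pi(i)}}(w,w_{i-1})=\int_{i_0/n}^{i_1/n}\Big(\gamma^2\varphi_w(Z(t))+\widetilde O(\sqrt\delta\gamma^2\rho^2)\Big)dt.$$
Summing over blocks proves the expansion. The final assertion follows from smoothness of $F$. ∎

### A.6 Proof of Lemma 3.6

Let $\psi(s)=\gamma^{-2}D_F(w-\gamma s,w)$. This function is $\mu$-strongly convex and $L$-smooth, and it vanishes with its gradient at $0$. Direct substitution gives
$$\varphi(s):=\varphi_w(s)=\langle s,\nabla\psi(s)\rangle-\psi(s).\tag{10}$$
Replacing $\psi$ by $\psi(\rho\,\cdot)/\rho^2$ and $R$ by $R/\rho$, we may assume $\rho=1$. Then $\|R\|_F\lesssim1$ and $\|R_j\|\lesssim\delta^3$. By (1),
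$$|\varphi(s)-\varphi(s')|\le2L\|s-s'\|(\|s\|+\|s'\|).\tag{11}$$
All sums below have independent centered subgaussian terms, and their moments of each fixed order are $\widetilde O(1)$. Fix $t\in(0,1)$.

**Step 1: Interpolation and large coordinates.** The variables $\bar\xi_j(t)-\xi_j(t)$ are independent and centered, with variance at most $\delta$. By (11) and Hölder's inequality, replacing $Z(t)$ by $R^\top\xi(t)$ changes the expectation by $\widetilde O(\sqrt\delta)$.

At most $\delta^{-2}$ indices have $|\alpha_j|>\delta$. Set the corresponding rows of $R$ to zero. This changes $R$ in Frobenius norm by $\widetilde O(\delta^2)$, and so changes both the expectation and $\|R^\top\alpha\|^2$ by $\widetilde O(\delta^2)$.

The corresponding $\zeta_j$ now are independent of everything else, with mean $0$ and variance $1$. We may thus set these $\alpha_j$ to zero too, provided we write $\langle\alpha,\zeta\rangle^2-\|\alpha\|^2$ for the first factor. Now $\|\alpha\|\le1$ and $\|\alpha\|_\infty\le\delta$.

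**Step 2: Gaussian replacement.** We must evaluate the expectation of $H(s,v)=\varphi(s)(v^2-\|\alpha\|^2)$ at
$$\sum_j\big(R_j\xi_j(t),\ \alpha_j\zeta_j\big).$$
The summands have deterministic norm bounds $b_j\lesssim\delta$ with $\sum_jb_j^2\lesssim1$. By (11), the local Lipschitz constant of $H$ at $x$ is $O((1+\|x\|)^3)$.

Convolve $H$ with a smooth probability density of radius $\eta\le1$. This changes it by $O(\eta(1+\|x\|)^3)$ and gives third derivatives of size $O(\eta^{-2}(1+\|x\|)^3)$. Following Lindeberg, replace the summands one at a time by centered Gaussians with the same covariances. Taylor's theorem bounds the total error by
$$\widetilde O\Big(\eta+\eta^{-2}\sum_jb_j^3\Big)=\widetilde O(\delta^{1/3})\qquad\text{for }\eta=\delta^{1/3}.$$

**Step 3: The Gaussian expectation.** Write $\lambda=\lambda(t)$. We have $\operatorname{Var}\xi_j(t)=\lambda^2$, $\operatorname{Var}\zeta_j=1$ and $\operatorname{Cov}(\xi_j(t),\zeta_j)=h(t)$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $\varrho=h(t)/\lambda\in[-1,1]$. The Gaussian sum has the law of
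$$\big(\lambda R^\top g,\ \langle\alpha,\varrho g+\sqrt{1-\varrho^2}\,g'\rangle\big).$$
Integrating out $g'$ shows that the expectation of $H$ is
$$\frac{h(t)^2}{\lambda^2}\,\mathbb E\big[\varphi(\lambda R^\top g)(\langle\alpha,g\rangle^2-\|\alpha\|^2)\big].$$
By (10), $\varphi(\lambda s)/\lambda^2=\frac d{d\lambda}\big[\psi(\lambda s)/\lambda\big]$. The expectation therefore equals $h(t)^2q'(\lambda)$, where
$$q(\lambda)=\lambda^{-1}\,\mathbb E\big[\psi(\lambda R^\top g)(\langle\alpha,g\rangle^2-\|\alpha\|^2)\big].$$
Two Gaussian integrations by parts in the direction $\alpha$ express $\lambda q(\lambda)$ as a mean second derivative of $\psi$ along $\lambda R^\top\alpha$. Consequently,
$$\mu\lambda\|R^\top\alpha\|^2\le q(\lambda)\le L\lambda\|R^\top\alpha\|^2.$$

**Step 4: Integration in time.** By (2),
$$\int_0^1h(t)^2q'(\lambda(t))\,dt=c_h^2\int\beta^2q'\,d\lambda=-c_h^2\int(\beta^2)'q\,d\lambda.$$
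The signed measure $-(\beta^2)'\,d\lambda$ is a probability measure on $[1/4,1/3]$ minus a probability measure on $[\lambda_0,2\lambda_0]$. The result thus lies between
$$c_h^2\Big(\frac\mu4-2\lambda_0L\Big)\|R^\top\alpha\|^2\qquad\text{and}\qquad\frac{c_h^2L}3\|R^\top\alpha\|^2.$$
Since $2\lambda_0L=\mu/8$, the lemma follows. ∎

### A.7 Proof of Theorem 3.7

Choose $C_1$ so that $\gamma n\mu(N-1)/2\ge\Lambda$. For large $C$, the assumption $K\ge C\Lambda^2$ ensures $N\ge2$ and $\gamma n\le\mu/(4L^2)$. By Lemma 3.1, any $N-1$ consecutive epochs with prefix sums at most $H$, where $H\ge1$, end at a point satisfying
$$\|w-w^*\|\lesssim e^{-\Lambda}+\gamma H\lesssim\gamma H.\tag{12}$$

If $\min\{N,n\}<\delta^{-4}$, the algorithm uses RR, for which $H\lesssim\sqrt n$ w.h.p. The error is then $\widetilde O(1/(nK^2))$. This suffices because $\min\{K,n\}\lesssim\delta^{-4}$.

Otherwise, we show that all rounds are valid w.h.p. Round $0$ is valid because $\rho\ge\tau\sqrt m$. Consider a valid round before the last, and define
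$$M=\frac YN\sum_ey_e(\zeta_e\zeta_e^\top-I),$$
summing over its last $N$ epochs. The algorithm uses the top $d$ eigenvectors of $M$.

**Step 1: Conditional means.** Fix one of these epochs $e$ and a history in which (6) held in all earlier epochs of the round. By (12), Proposition 3.5 applies to epoch $e-1$. It also applies to epoch $e$ whenever (6) holds there. In that event,
$$\gamma^{-2}(\ell_{e-1}-\ell_e)=A_e+\int_0^1\varphi_{w^{e-1}}(Z(t))\,dt+\widetilde O(\sqrt\delta\rho^2),$$
where $A_e=\widetilde O(\rho^2)$ is determined by the history.

The left side is $\widetilde O(\rho^2)$, so for large $C_2,c_2$ its magnitude is at most $Y$. It therefore equals the mean of $Yy_e$ over $\theta_e$.

Fix a unit vector $\alpha$. The term $A_e$ contributes nothing to the correlation with $\langle\alpha,\zeta_e\rangle^2-1$, which has conditional mean zero. By Cauchy–Schwarz, failure of (6) contributes $\widetilde O(Y(nK)^{-10})$. Hence, uniformly in $\alpha$,
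$$\mathbb E\big[Yy_e(\langle\alpha,\zeta_e\rangle^2-1)\mid\text{history}\big]=Q_{w^{e-1}}(\alpha)+\widetilde O(\sqrt\delta\rho^2).\tag{13}$$

**Step 2: Concentration.** Let $\bar M$ be obtained from $M$ by replacing each summand with its conditional mean. Under every history, $\langle\alpha,\zeta_e\rangle$ is subgaussian with a constant parameter, and $|y_e|\le1$. Thus $\alpha^\top(M-\bar M)\alpha$ is an average of $N$ martingale differences with conditional subexponential norm $O(Y)$.

Apply Bernstein's inequality and take a union bound over a $1/4$-net of the unit sphere with at most $9^m$ points. W.h.p.,
$$\|M-\bar M\|\lesssim Y\sqrt{m/N}\le\sqrt\delta\rho^2.$$

**Step 3: The next round is valid.** Combine this bound with (13) and Lemma 3.6. W.h.p., all unit vectors $\alpha$ satisfy
$$\frac{c_h^2\mu}8\|R^\top\alpha\|^2-\epsilon\le\alpha^\top M\alpha\le\frac{c_h^2L}3\|R^\top\alpha\|^2+\epsilon,\qquad\epsilon\lesssim\delta^{1/3}\rho^2.$$
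The kernel of $R^\top$ has codimension at most $d$. By the min–max principle, the $(d+1)$st largest eigenvalue of $M$ is at most $\epsilon$. Every unit $\alpha$ orthogonal to the top $d$ eigenvectors therefore satisfies
$$\|R^\top\alpha\|^2\le\frac{16\epsilon}{c_h^2\mu}\le\frac{\rho^2}4,$$
once $C_2,c_2$ are large enough. Since $G=\Phi A+R$, every column of $G$ is within $\rho/2$ of the new $V$. This is exactly validity of the next round, so no constants accumulate.

**Step 4: The last round.** Here $\rho=\tau/\delta^3$. By (6), (12) and smoothness, w.h.p.
$$F(w^K)-F^*\lesssim\frac{\gamma^2\tau^2}{\delta^6}\lesssim\frac{\delta^{-8}}{nK^2\min\{K,n\}}.$$
All iterates lie in $\mathcal B$, so the failure events contribute $O((nK)^{-10})$ to the expectation. Substituting the value of $\delta$ proves the theorem. ∎

### A.8 Proof of Lemma 3.8

Drop the subscript $e$ from $\gamma$, $\nu$ and $q$, and note that $\nu\ge2$. For an integer $1\le b\le\nu/2$, define
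$$W=\sum_{i=n-\nu}^{n-b-1}\|S_{i+b}-S_i\|.$$

**Step 1: Large window sums force drift.** In (4), $\partial_zf_i\ge z+\|x\|/10$. Since $(1-\gamma)^{1/\gamma}\ge1/4$, unrolling the updates gives
$$-z_n\ge-(1-\gamma)^nz_0+\frac\gamma{40}\sum_{i=n-\nu}^{n-1}\|x_i\|.$$
Also $\|\nabla_xf_i(w)-\nabla_xf_i(0)\|\le1.1\|x\|$, so
$$\gamma\|S_{i+b}-S_i\|\le\|x_i\|+\|x_{i+b}\|+1.1\gamma\sum_{s=i}^{i+b-1}\|x_s\|.$$
Summing over $i$ and using $\gamma b\le1/2$ gives $\gamma W\le3\sum_{i=n-\nu}^{n-1}\|x_i\|$. Hence, for every order and starting point,
$$-z_n\ge-(1-q)z_0+\gamma^2W/120.\tag{14}$$

**Step 2: Window sums are large.** We claim that some deterministic $b$ satisfies
$$\mathbb EW\ge c\nu\sqrt{1+\vartheta\nu}.\tag{15}$$
If $\vartheta\nu<1000$, take $b=1$. Each term of $W$ is at least $1-\|\bar\varepsilon\|/\sqrt p$, whose mean is at least $1-n^{-1/2}$. This proves (15) in that case.

Otherwise take $b=\lfloor\vartheta\nu/1000\rfloor$. Then $W\ge W'-\nu b\|\bar\varepsilon\|/\sqrt p$, where
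$$W'=\frac1p\sum_{i=n-\nu}^{n-b-1}\Big\|\sum_{s=i+1}^{i+b}\varepsilon_{\pi(s)}\Big\|_1.$$
For a fixed permutation, Khintchine's inequality gives $\mathbb EW'\ge(\nu/2)\sqrt{b/2}\ge\nu\sqrt b/3$. The variable $W'$ depends on at most $\nu p$ signs, and each changes it by at most $2b/p$. McDiarmid's inequality gives
$$\Pr\big(W'<\nu\sqrt b/6\big)\le\exp\Big(-\frac{\nu p}{72b}\Big)\le e^{-13B}.$$
For a $B$-informed permutation, this probability is at most $2^Be^{-13B}\le1/2$. Since $b\le n/1000$,
$$\mathbb EW\ge\frac{\nu\sqrt b}{12}-\frac{\nu b}{\sqrt n}\ge\frac{\nu\sqrt b}{20},$$
which proves (15).

Now combine (14) and (15) with $q\le\min\{1,\gamma n\}\le2\gamma\nu$ to obtain (7). Inequality (14) is linear in $z_n$, so the conclusion also holds for an average of passes. ∎

### A.9 Proof of Theorem 3.9

Use (4) with $\Xi=0$. Conditioning on the seed and taking a union bound over the list shows that each order is $B$-informed. Put $\Theta=(n^{-2}+\vartheta/n)^{1/2}\le1$. Since $q_e\le2\gamma_e\nu_e$ and $\nu_e\le n$,
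$$\gamma_e\sqrt{1+\vartheta\nu_e}\ge q_e\Theta/2.$$
Define $\omega_0=\prod_e(1-q_e)$ and $\omega_e=q_e\prod_{e'>e}(1-q_{e'})\le q_e$. These weights sum to $1$. Unrolling (7) from $u_0=1$ gives
$$u_K\ge\omega_0+c\Theta\sum_{e=1}^K\omega_eq_e\ge c\Theta\sum_{e=0}^K\omega_e^2\ge\frac{c\Theta}{K+1}.$$
Strong convexity and Jensen's inequality give $\mathbb E[F(w^K)-F^*]\ge u_K^2/4$. Since $p\ge d/3$, the claimed bound holds on average over $\varepsilon$. It therefore holds for some fixed $\varepsilon$. ∎

### A.10 Proof of Theorem 3.10

Put $s=\gamma nK$. If $s\le1$, take $\Xi=0$. Then (14) gives $-z^K\ge(1-\gamma)^{nK}\ge1/4$, which suffices. Assume from now on that $s>1$.

**Step 1: A random perturbation.** Let $\eta=\gamma e^{-2s}/2$. Draw $a_t,b_t$ for $0\le t\le nK$ independently and uniformly from $[0,c_0]$, where $c_0\le1/10$ is a small absolute constant. Define
$$v_0=1,\qquad v_{t+1}=v_t-\gamma(v_t+b_t\eta).$$
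Since $1-1.1\gamma\ge e^{-2\gamma}$, induction gives $v_t\ge e^{-2\gamma t}\ge e^{-2s}$ and $v_t-v_{t+1}\ge2\eta$.

Fix a smooth cutoff $\kappa$ supported in $(-1,1)$ and equal to $1$ near $0$. Set
$$\Xi(v)=\sum_{t=0}^{nK}\big(a_t\eta^2+b_t\eta(v-v_t)\big)\,\kappa\Big(\frac{v-v_t}\eta\Big).$$
The summands have disjoint supports that avoid $0$, and $|\Xi''|\le1/2$ for small $c_0$. Also $\Xi(v_t)=a_t\eta^2$ and $\Xi'(v_t)=b_t\eta$. Thus the last coordinate of SGD after $t$ updates is $v_t$, whatever orders are used.

**Step 2: The feedback has bounded density.** Each update satisfies $\|w_{\rm new}\|\le(1-\gamma/2)\|w\|+2\gamma$, so all iterates have norm at most $4$. The transcript
$$o=\big(\ell_e,\ F(w^e),\ \|\nabla F(w^e)\|^2\big)_{e\le K}$$
therefore lies in $[-40,40]^{3K}$.

Associate the variables $a_{(e-1)n+1}$, $a_{en}$ and $b_{en}$ with the three observations of epoch $e$, in this order. None affects an earlier observation. Each enters its own observation only through one additive term, respectively
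$$a_{(e-1)n+1}\eta^2/n,\qquad a_{en}\eta^2,\qquad(v_{en}+b_{en}\eta)^2.$$
Each term has derivative at least $\eta^2/n$ in its variable.

Condition on the seed, on $\varepsilon$ and on all other $a_t,b_t$, and reveal the associated variables in order. Each observation has conditional density at most $J=n/(c_0\eta^2)$. Hence, given the seed and $\varepsilon$, the transcript has density at most $J^{3K}$.

Given the seed, $\pi_e$ is a function of $o$. For any family $(E_\pi)$, it follows that
$$\Pr(\varepsilon\in E_{\pi_e}\mid\text{seed})\le J^{3K}\int_{[-40,40]^{3K}}\Pr(\varepsilon\in E_{\pi_e(o)})\,do\le(80J)^{3K}\max_\pi\Pr(\varepsilon\in E_\pi).$$
Since $\gamma>1/(nK)$, we have $\log(80J)\le C(\Lambda+s)$. Every order is therefore $B$-informed with $B=CKs\Lambda$, after enlarging $C$.

**Step 3: The error.** For a constant step size, (7) gives
$$u_K\ge\min\big\{1,\ c\gamma\sqrt{1+\vartheta\nu}\big\}.$$
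We have $\gamma\nu\ge1/(2K)$, and hence $\gamma^2\nu\ge s/(2nK^2)$. Therefore
$$\gamma^2(1+\vartheta\nu)\ge\frac1{n^2K^2}+\frac1{2nK^2}\min\Big\{s,\frac p{CK\Lambda}\Big\}.$$
Use $s>1$, $p\ge d/3$ and $\mathbb E[F(w^K)-F^*]\ge u_K^2/4$. The claimed bound holds on average over $(\varepsilon,\Xi)$, which is independent of the seed. It therefore holds for some fixed problem. ∎
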